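# On Density of Finite Difference Ambiguities in Fourier Phase Retrieval on Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**: Novikov and Xu (2026) obtained examples of non-uniqueness in Fourier phase retrieval of the form $f=L\psi$, $g=L^*\psi$, where $L$ is a finite difference operator. We show that on bounded convex domains, in every dimension, the $L^2$ limits of these examples exhaust the non-uniqueness. Any two $L^2$ functions on such domains with the same Fourier modulus can be approximated by finite difference pairs supported in the same domains. We also determine the possible convex hulls of the two supports: they are exactly the convex bodies of the form $K_0+K_1$ and $K_0-K_1$, with $K_0,K_1$ compact and convex. Differential operators suffice for approximation within these hulls if and only if the hulls coincide. For ambiguities in Fourier holography, the two approximating functions can be made equal outside the object domain.

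**Keywords**: phase retrieval, finite difference operators, Minkowski sums, plurisubharmonic functions, Fourier holography

**AMS subject classification**: 42B10, 32U05, 39A70, 52A20

## 1 Introduction

For a compactly supported function $u\in L^2(\mathbb R^d)$, $d\ge1$, let
$$\hat u(p)=\frac1{(2\pi)^d}\int_{\mathbb R^d}e^{ipx}u(x)\,dx,\qquad p\in\mathbb R^d.\tag{1}$$
We study the ambiguities in three classical problems.

**Problem 1** (phase retrieval): *Recover $u$, given $|\hat u|$.*

**Problem 2** (Pauli problem): *Recover $u$, given $|u|$ and $|\hat u|$.*

**Problem 3** (Fourier holography): *Let $D,D_0$ be bounded open convex sets at a positive distance from each other. Recover $u$ with $\operatorname{supp}u\subset D$, given a non-zero $u_0\in L^2$ with $\operatorname{supp}u_0\subset D_0$ and given $|\hat u+\hat u_0|$.*

For background, see [5], [9], [10], [15].

Novikov and Xu [14] use a finite difference operator and its adjoint,
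$$L\psi(x)=\sum_{y\in T}a_y\psi(x+y),\qquad L^*\psi(x)=\sum_{y\in T}\overline{a_y}\,\psi(x-y),\tag{2}$$
where $T\subset\mathbb R^d$ is finite and $a_y\in\mathbb C$. The functions
$$f=L\psi,\qquad g=L^*\psi\tag{3}$$
have the same Fourier modulus, and suitable choices of $L$ and $\psi$ give non-uniqueness in all three problems. Their earlier paper [13] uses differential operators in the same way. We ask how much non-uniqueness these constructions leave out.

For finitely supported functions on $\mathbb Z^d$, the answer is known. By unique factorization of Laurent polynomials, every pair with the same Fourier modulus has the form (3) after a shift of $g$; see Rosenblatt and Seymour [16] and Rosenblatt [15]. We therefore treat only the continuous case.

On $\mathbb R$, all solutions of Problem 1 come from zero flipping [4], [19], and they can be approximated by flipping finitely many zeros.

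For $d\ge2$, non-uniqueness is known to force a factorization of $\hat f$ into entire functions; see [1], [18] and the discussion in [2]. Such factorizations were recently applied to characteristic functions of convex bodies [12]. However, the factors need not be Fourier transforms of compactly supported distributions, so there are no supports to assign to them. Also, an irreducible zero hypersurface has to be flipped as a whole, so the one-dimensional approximation is not available.

We prove that the pairs (3) are nevertheless dense among all pairs with the same Fourier modulus on two given bounded convex domains (Theorem 1). The essential point is that the domains are not enlarged. We also find all possible convex hulls of the supports (Theorem 2) and determine the reach of the differential construction of [13] (Theorem 3). Theorem 4 is a version of Theorem 1 for Problem 3. To our knowledge, the approximation results are new for $d\ge2$, and the description of the hulls is new for $d\ge3$.

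The proofs use the scaling limits of $\log|\hat f|$ studied by Hörmander [6, Chapter 16] and by Hörmander and Sigurdsson [8]. From Cohen's work on the multidimensional Beurling–Malliavin problem [3] we borrow the Poisson extension along real lines. As in [3], we first construct plurisubharmonic weights and then apply Hörmander's $L^2$ estimate. Two further steps are needed here: an averaging which assigns convex sets to the entire factors, and a gluing which replaces the growth of each factor by that of its convex set, a small portion at a time.

Section 2 collects the tools, Section 3 states the results, and Section 4 contains their proofs.

## 2 Preliminaries

We write $z=p+iq\in\mathbb C^d$, and $\mathcal B_r=\{z\in\mathbb C^d:|z|<r\}$. Products such as $zx$ and $z\cdot z$ are bilinear. The norm $\|\cdot\|$ is that of $L^2(\mathbb R^d)$.

For a non-empty compact convex set $K\subset\mathbb R^d$, let $h_K(q)=\max_{x\in K}xq$, and let $K^\varepsilon$ be the closed $\varepsilon$-neighbourhood of $K$. We put $K\pm K'=\{x\pm x':x\in K,\ x'\in K'\}$. A convex body is a compact convex set with interior points, and $\operatorname{ch}$ denotes the convex hull.

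For a non-zero compactly supported function or distribution $w$, let $K(w)=\operatorname{ch}(\operatorname{supp}w)$, $h_w=h_{K(w)}$, and $\tilde w(x)=\overline{w(-x)}$. By the *transform* of $w$ we mean the entire function
$$W(z)=\int e^{-izx}w(x)\,dx=(2\pi)^d\hat w(-z).\tag{4}$$
The transforms of $f,g$ are denoted by $F,G$. For an entire function $A$ and a real function $v$, put
$$A^\#(z)=\overline{A(\bar z)},\qquad \check v(z)=v(\bar z),\qquad v^{(t)}(z)=t^{-1}v(tz),\quad t>0.$$
Thus $W^\#$ is the transform of $\tilde w$. Let
$$\Gamma=\{\zeta\theta:\ \zeta\in\mathbb C,\ \theta\in\mathbb R^d\}.$$
This is the closed set on which $p$ and $q$ are linearly dependent.

We write psh for "plurisubharmonic and not identically $-\infty$". Two psh functions that agree almost everywhere agree everywhere. We use the following standard facts.

**(a)** A sequence of psh functions on a domain has a subsequence converging in $L^1_{loc}$ to a psh function if it is bounded in $L^1_{loc}$. The same holds if it is locally uniformly bounded above and does not tend to $-\infty$ locally uniformly. If $v_n\to v$ in this sense, then $\limsup_n\sup_X(v_n-\phi)\le\sup_X(v-\phi)$ for every compact $X$ and continuous $\phi$ (Hartogs' lemma). See [6, Theorem 4.1.9].

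**(b)** A real distribution $u$ with $i\partial\bar\partial u\ge0$ is given by a psh function. Every closed positive $(1,1)$-current on $\mathbb C^d$ equals $i\partial\bar\partial u$ for some psh $u$. Every pluriharmonic function on $\mathbb C^d$ is the real part of an entire function, and every effective divisor is the divisor of an entire function. See [7], [11].

**(c)** Let $\phi$ be subharmonic on $\mathbb C$, with $\phi(\zeta)\le C(1+|\zeta|)$ and $\phi\le0$ on $\mathbb R$. If $\limsup_{s\to+\infty}\phi(is)/s\le c$, then $\phi(i)\le c$ (Phragmén–Lindelöf).

**(d)** If $w\in L^1(\mathbb R)$ is non-zero and compactly supported, and $b=\max\operatorname{supp}w$, then $t^{-1}\log|W(t\zeta)|\to b\operatorname{Im}\zeta$ in $L^1_{loc}(\{\operatorname{Im}\zeta>0\})$ as $t\to\infty$. See [6, Sections 16.1–16.3].

**(e)** If $\phi$ is psh on $\mathbb C^d$ and $\alpha$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\phi}<\infty$, then $\bar\partial\sigma=\alpha$ has a solution with
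$$\int|\sigma|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|\alpha|^2e^{-\phi}.$$
See [7, Theorem 4.4.2].

**(f)** An entire function bounded by $C(1+|z|)^Ne^{h_K(q)}$ is the transform of a distribution supported in $K$ (Paley–Wiener–Schwartz). Also, $K(w_1*w_2)=K(w_1)+K(w_2)$ (Titchmarsh–Lions). See [6, Theorems 7.3.1 and 4.3.3].

The next two lemmas are essentially known; compare [1], [18] and [6], [8], respectively. We prove them in the form needed below.

**Lemma 1**: *If $f,g\in L^2$ are non-zero and compactly supported, and $|\hat f|=|\hat g|$, then $F=AB$ and $G=AB^\#$ for some entire functions $A,B$.*

*Proof.* By (b), we can write $F=A'B'$ and $G=A'C'$, where the divisors of $B'$ and $C'$ have no common component. From $FF^\#=GG^\#$ we get $B'B'^\#=C'C'^\#$. Hence $C'$ divides $B'^\#$ and $B'$ divides $C'^\#$, so $C'=e^\Lambda B'^\#$ with $\Lambda$ entire. Then $e^{\Lambda+\Lambda^\#}=1$. Since $\Lambda+\Lambda^\#$ is real on $\mathbb R^d$, it vanishes. Take $A=e^{\Lambda/2}A'$ and $B=e^{-\Lambda/2}B'$. ∎

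For psh $v$ and $R>1$, define the psh function
$$S_Rv(z)=\frac1{2\log R}\int_1^R\big(v^{(t)}(z)+v^{(t)}(-\bar z)\big)\frac{dt}t .$$
For $s\ge1$ we have
$$(S_Rv)^{(s)}-S_Rv=\frac1{2\log R}\Big(\int_R^{sR}-\int_1^s\Big)\big(v^{(t)}(z)+v^{(t)}(-\bar z)\big)\frac{dt}t .\tag{5}$$

**Lemma 2**: *Let $w\in L^2$ be non-zero and compactly supported, and let $v=\log|W|$. Then $\{v^{(t)}\}_{t\ge1}$ is bounded in $L^1_{loc}(\mathbb C^d)$. Let $V$ be a psh limit of $v^{(t_n)}$ with $t_n\to\infty$, or of $S_{R_n}v$ with $R_n\to\infty$. Then*
$$V(z)=h_w(q),\qquad z\in\Gamma .\tag{6}$$
*In the second case, $V^{(s)}=V$ for all $s>0$.*

*Proof.* We have $v^{(t)}\le h_w(q)+C/t$. If $W(z_0)\ne0$, then $v^{(t)}(z_0/t)$ is bounded for $t\ge1$. So (a) gives the boundedness, and $V\le h_w(q)$ in both cases.

Let $v^{(t_n)}\to V$. Fix a unit vector $\theta$ and a number $b<h_w(\theta)$. For $p_0\in\mathbb R^d$, the function $\zeta\mapsto W(p_0+\zeta\theta)$ is the transform of
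$$s\mapsto\int_{x\theta=s}e^{-ip_0x}w(x)\,dx .$$
For some $p_0$ this function does not vanish almost everywhere on $(b,\infty)$. Otherwise, integration over $s>b$ would show that the restriction of $w$ to $\{x\theta>b\}$ has zero Fourier transform.

The functions $v^{(t_n)}(\cdot+p_0/t_n)$ also tend to $V$. By (a) and (d), $V(\zeta\theta)\ge b\operatorname{Im}\zeta$ for almost every $\zeta$ in the upper half-plane. Upper semicontinuity extends this to the closed half-plane. Letting $b\to h_w(\theta)$ gives (6).

It follows by compactness that the mean of $v^{(t)}$ over any fixed ball centred at $z\in\Gamma$ has lower limit at least $h_w(q)$. The same is true at $-\bar z$. Hence, if $S_{R_n}v\to V$, the mean of $V$ over every ball centred at $z$ is at least $h_w(q)$. Shrinking the ball gives (6). The homogeneity of $V$ follows from (5). ∎

## 3 The main results

Functions defined on a domain are extended by zero.

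**Theorem 1**: *Let $D_1,D_2\subset\mathbb R^d$ be non-empty bounded open convex sets, and let $f\in L^2(D_1)$, $g\in L^2(D_2)$. The following are equivalent:*

*(i) $|\hat f|=|\hat g|$ on $\mathbb R^d$;*

*(ii) for every $\varepsilon>0$ there are an operator $L$ of the form (2) and $\psi\in C_c^\infty(\mathbb R^d)$ such that $\operatorname{supp}L\psi\subset D_1$, $\operatorname{supp}L^*\psi\subset D_2$, and*
$$\|L\psi-f\|+\|L^*\psi-g\|<\varepsilon .\tag{7}$$

We prove Theorem 1 in Section 4.3.

*Remark 1*: Approximation cannot be replaced by equality. Let $d=1$, $f=\phi+\phi'$, $g=\phi-\phi'$, with $0\ne\phi\in C_c^\infty$. If (3) held, the symbol $\ell(p)=\sum a_ye^{-ipy}$ would satisfy $\operatorname{Im}\ell=-p\operatorname{Re}\ell$. No non-zero trigonometric polynomial does so.

*Remark 2*: The theorem does not follow by discretizing the factors of Lemma 1. For instance, classical zero flipping can be applied to the zeros of $\sin\pi(z+i)/(z+i)$ with positive real part. This gives $B(z)=1/\Gamma(1-i-z)$, where $\Gamma$ here is Euler's function. By Lindelöf's theorem, no function of exponential type has exactly the zeros of $B$.

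The next result describes the geometry of all ambiguities in Problem 1.

**Theorem 2**: *Let $K,K'\subset\mathbb R^d$ be convex bodies. There exist $f,g\in L^2(\mathbb R^d)$ with $|\hat f|=|\hat g|$, $K(f)=K$, $K(g)=K'$ if and only if*
$$K=K_0+K_1,\qquad K'=K_0-K_1\tag{8}$$
*for some compact convex sets $K_0,K_1$. Moreover, for any such $f,g$, any solution of (8), and any $\varepsilon>0$, inequality (7) can be achieved with $\psi\in C_c^\infty$, $\operatorname{supp}\psi\subset K_0^\varepsilon$ and $-T\subset K_1^\varepsilon$.*

We prove Theorem 2 in Section 4.4.

The classical necessary condition is $K-K=K'-K'$, which follows by applying (f) to $f*\tilde f=g*\tilde g$. For $d\ge3$, condition (8) is strictly stronger.

*Example 1*: *Let $K\subset\mathbb R^3$ be the body of constant width $1$ obtained by revolving a Reuleaux triangle about an axis of symmetry. Let $K'$ be a copy of $K$ whose axis is tilted by a sufficiently small non-zero angle. Then $K-K$ and $K'-K'$ are both the unit ball, but (8) has no solution. For $d>3$, the products of $K$ and $K'$ with $[-1,1]^{d-3}$ likewise have equal difference bodies and do not satisfy (8).*

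This is verified in Section 4.7.

*Remark 3*: If $d\ge3$ and $K(f)$ is a simplicial polytope, then every Minkowski summand of $K(f)$ is a translate of $\lambda K(f)$ with $0\le\lambda\le1$ [17, Section 3.2]. So, for every compactly supported $g$ with $|\hat g|=|\hat f|$, the hull $K(g)$ is a translate of $(1-\lambda)K(f)-\lambda K(f)$ for some such $\lambda$.

We can also say exactly what finite differences add to the construction of [13].

**Theorem 3**: *Let $f,g\in L^2$ be non-zero and compactly supported, with $|\hat f|=|\hat g|$. Consider the pairs $(P\psi,P^*\psi)$ with $\operatorname{supp}P\psi\subset K(f)$ and $\operatorname{supp}P^*\psi\subset K(g)$, where $P$ is a differential operator with constant coefficients and $\psi\in C_c^\infty$. Then $(f,g)$ is an $L^2$ limit of such pairs if and only if $K(f)=K(g)$.*

We prove Theorem 3 in Section 4.5. Its condition holds for every ambiguity in Problem 2, since $|f|=|g|$ there. We do not claim that the approximating pairs are themselves Pauli partners.

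**Theorem 4**: *Let $D,D_0,u_0$ be as in Problem 3. Let $u_1\ne u_2$ be $L^2$ functions with supports in $D$ and with $|\hat u_1+\hat u_0|=|\hat u_2+\hat u_0|$. Put $f=u_1+u_0$ and $g=u_2+u_0$. Then, for every $\varepsilon>0$, inequality (7) can be achieved with $\psi\in C_c^\infty$ and*
$$\operatorname{supp}L\psi\cup\operatorname{supp}L^*\psi\subset\operatorname{ch}(D\cup D_0),\qquad \operatorname{supp}(L\psi-L^*\psi)\subset D .\tag{9}$$

We prove Theorem 4 in Section 4.6. The common value of $L\psi$ and $L^*\psi$ outside $D$ is close to $u_0$ in $L^2$. It need not vanish exactly between $D$ and $D_0$.

All four theorems follow from two statements about a common entire factor. Let $A_0,\dots,A_m$ be entire functions, and let $f_j,g_j$ be non-zero compactly supported $L^2$ functions with transforms
$$F_j=A_0A_j,\qquad G_j=A_0A_j^\#,\qquad 1\le j\le m .\tag{10}$$
No growth condition is imposed on the $A_j$.

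**Proposition 1**: *Under (10), there are compact convex sets $K_0,\dots,K_m$ such that*
$$K(f_j)=K_0+K_j,\qquad K(g_j)=K_0-K_j,\qquad1\le j\le m .\tag{11}$$

**Proposition 2**: *Assume (10), and let $K_0,\dots,K_m$ be any compact convex sets satisfying (11). For every $\varepsilon>0$ there are $\psi\in C_c^\infty$ supported in $K_0^\varepsilon$ and finitely supported measures $b_j$ on $K_j^\varepsilon$ such that*
$$\|b_j*\psi-f_j\|+\|\tilde b_j*\psi-g_j\|<\varepsilon,\qquad1\le j\le m .$$

## 4 Proofs of Propositions 1, 2, Theorems 1–4 and Example 1

In Sections 4.1 and 4.2 we put $v_j=\log|A_j|$. By (10), almost everywhere,
$$v_0+v_j=\log|F_j|,\qquad v_0+\check v_j=\log|G_j|,\qquad v_0-\check v_0=\log|G_j|-\log|F_j^\#| .\tag{12}$$
In particular,
$$0\le i\partial\bar\partial v_0^{(t)}\le i\partial\bar\partial(\log|F_j|)^{(t)} .$$
By Lemma 2, the currents $i\partial\bar\partial v_0^{(t)}$, $t\ge1$, therefore have uniformly bounded mass on each compact set.

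### 4.1 Proof of Proposition 1

*Step 1: averaging.* Choose $R_n\to\infty$ such that, for all $j$,
$$S_{R_n}\log|F_j|\to U_j,\qquad S_{R_n}\log|G_j|\to U_j',\qquad i\partial\bar\partial S_{R_n}v_0\to\Theta .$$
Here $U_j,U_j'$ are psh, and $\Theta$ is a closed positive current with $\Theta\le i\partial\bar\partial U_j$. Let $u$ be a psh potential of $\Theta$.

The symmetry of $S_R$ shows that $u(-\bar z)$ is also a potential of $\Theta$. By (5) and the mass bound, so is $u^{(s)}$ for every $s\ge1$. Differentiating at $s=1$ in the sense of distributions, we find that $\mathcal Du-u$ is pluriharmonic, where $\mathcal D=p\nabla_p+q\nabla_q$. Write
$$\mathcal Du-u=\operatorname{Re}\sum_{n\ge0}\Lambda_n,$$
where $\Lambda_n$ is a homogeneous holomorphic polynomial of degree $n$.

Subtract $\operatorname{Re}\sum_{n\ne1}\Lambda_n/(n-1)$ from $u$, and average the result with its image under $z\mapsto-\bar z$. We obtain a potential $u_0$ of $\Theta$ with $\mathcal Du_0-u_0=cq$ for some $c\in\mathbb R^d$. Thus
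$$u_0(-\bar z)=u_0(z),\qquad u_0^{(s)}=u_0+(\log s)\,cq,\quad s>0 .\tag{13}$$
Since $\Theta\le i\partial\bar\partial U_j$, there are psh functions $u_j$ with $u_0+u_j=U_j$ everywhere. By (6), all the functions $u_0,\dots,u_m$ are finite on $\Gamma$.

*Step 2: the limits vanish on $\mathbb R^d$.* Fix a unit vector $\theta$ and put $\phi(\zeta)=u_0(\zeta\theta)$. By (6),
$$\phi(\zeta)+u_1(\zeta\theta)=h_{f_1}(\theta\operatorname{Im}\zeta).$$
Both terms on the left are subharmonic. The Laplacian of the right side is a multiple of Lebesgue measure on $\mathbb R$. So $\Delta\phi$ is carried by $\mathbb R$ and has a bounded density there.

By (13), this density is even and invariant under dilations, hence constant. Thus $\phi=a|\operatorname{Im}\zeta|+\phi_0$, with $a$ constant and $\phi_0$ harmonic on $\mathbb C$, and
$$\phi_0^{(s)}=\phi_0+(\log s)(c\theta)\operatorname{Im}\zeta .$$
Comparing gradients at $0$ gives $c\theta=0$. So $\phi_0$ is homogeneous of degree one, hence real linear. Since $\phi_0(-\bar\zeta)=\phi_0(\zeta)$, it vanishes on $\mathbb R$.

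As $\theta$ is arbitrary, $u_0$ is positively homogeneous of degree one and vanishes on $\mathbb R^d$. By Lemma 2, the same holds for $U_j$, and therefore for $u_j$.

*Step 3: convexity.* Let $0\le j\le m$. Homogeneity and upper semicontinuity give $u_j\le C|z|$ and
$$\limsup_{s\to\infty}s^{-1}u_j(p+isq)=\limsup_{s\to\infty}u_j(p/s+iq)\le u_j(iq).$$
Applying (c) to $\zeta\mapsto u_j(p+\zeta q)$, we get $u_j(p+iq)\le u_j(iq)$. Consequently,
$$u_j(i\operatorname{Im}z)=\sup_{p'\in\mathbb R^d}u_j(z+p').$$
This is an upper semicontinuous supremum of psh functions, so it is psh. It depends only on $q$, so it is convex in $q$. Being finite and homogeneous, it equals $h_{K_j}(q)$ for a compact convex set $K_j$. Now (6) gives $K(f_j)=K_0+K_j$.

*Step 4: the hulls $K(g_j)$.* By the last identity in (12), the difference $U_j'-\check U_j$ is independent of $j$ and has the same $i\partial\bar\partial$ as $u_0-\check u_0$. Therefore
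$$U_j'=u_0+\check u_j+\ell ,$$
where $\ell$ is pluriharmonic and independent of $j$. It is homogeneous of degree one, hence real linear.

Evaluating at $z=iq$ gives $K(g_j)=K_0-K_j+2y$ for some $y\in\mathbb R^d$ independent of $j$. Replace $K_0$ by $K_0+y$, and $K_j$ by $K_j-y$ for $j\ge1$. This proves Proposition 1.

### 4.2 Proof of Proposition 2

Multiplying $A_0,f_j,g_j$ by a positive constant, we may assume that $|F_j|\le1$ on $\mathbb R^d$. Put
$$H_j(z)=h_{K_j}(q),\qquad \tau_0=-1,\qquad \tau_j=1\quad(j\ge1).$$

Let $\mathcal Q$ be the cone of continuous psh functions $Q$ on $\mathbb C^d$ such that $Q^{(t)}=Q$ for all $t>0$ and $0\le Q\le C|q|$ for some $C$. We call a bounded continuous real function $\gamma$ on $\mathbb C^d$ *admissible* if $\gamma+Q$ is psh for some $Q\in\mathcal Q$. Finite sums of admissible functions are admissible.

We first majorize the $v_j$ on large balls with the help of admissible functions. This introduces a function $Q$, which may be large and would enlarge the supports. We then use the same $Q$ at $M$ widely separated scales, which reduces its contribution to $Q/M$.

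**Lemma 3**: *Let $E_\xi(z)=\exp(i\xi p-|\xi q|)$, $\xi\in\mathbb R^d$. The functions $\operatorname{Re}(cE_\xi)$, $c\in\mathbb C$, are admissible. So is every real $\nu\in C_c^\infty(\mathbb C^d\setminus\Gamma)$.*

*Proof.* The function $\operatorname{Re}(ce^{is})e^{-|t|}+|c||t|$ is subharmonic in $s+it$, since its Laplacian is $2(|c|-\operatorname{Re}(ce^{is}))\delta(t)$. Substituting $s+it=\xi z$ proves the first claim.

For $d=1$ we have $\Gamma=\mathbb C$ and $\nu=0$. Let $d\ge2$, and put $\lambda(z)=|\operatorname{Im}\sqrt{z\cdot z}|$. This function is continuous and psh, because $|\operatorname{Im}\sqrt\zeta|$ is subharmonic on $\mathbb C$. Also,
$$2\lambda^2=|z\cdot z|-\operatorname{Re}(z\cdot z)\le2|q|^2 .$$
Hence $Q_0=(|q|^2+\lambda^2)^{1/2}$ belongs to $\mathcal Q$. It is smooth near $z_0=e_1+2ie_2$.

On the line $z=e_1+\zeta e_2$, near $\zeta=2i$, we have $Q_0=(a^2+b^2)^{1/2}$ with the harmonic functions $a=\operatorname{Im}\zeta$ and $b=|\operatorname{Im}\sqrt{1+\zeta^2}|$. Its Laplacian in $\zeta$ is
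$$|a\nabla b-b\nabla a|^2(a^2+b^2)^{-3/2}.$$
This is positive at $2i$, since $b/a=\sqrt{1-s^{-2}}$ at $\zeta=is$. The Levi form of $|q|$ at $z_0$ has kernel $\mathbb Ce_2$. Therefore $Q_0+|q|$ is strictly psh near $z_0$.

Every point outside $\Gamma$ is mapped to $z_0$ by a real invertible matrix, and such substitutions preserve $\mathcal Q$. By compactness, some $Q\in\mathcal Q$ satisfies $i\partial\bar\partial Q\ge i\partial\bar\partial|z|^2$ near $\operatorname{supp}\nu$. Then $\nu+CQ$ is psh for large $C$. ∎

**Lemma 4**: *Let $\beta$ be a continuous real function on $\Gamma\cap\mathcal B_4$ with $\check\beta=\beta$. Suppose that $\beta(\zeta\theta)$ is harmonic in $\{|\zeta|<4,\ \operatorname{Im}\zeta>0\}$ for each real unit vector $\theta$. Then $\beta$ is a uniform limit, on $\Gamma_1=\Gamma\cap\overline{\mathcal B_1}$, of finite sums of functions $\operatorname{Re}(cE_\xi)$.*

*Proof.* Let $\mu$ be a finite real measure on $\Gamma_1$ that annihilates every $E_\xi$. By the Hahn–Banach theorem, it suffices to show that $\int\beta\,d\mu=0$.

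For a bounded Borel function $\omega$ on $\mathbb R^d$, put, as in [3],
$$\mathcal P\omega(z)=\frac1\pi\int_{\mathbb R}\frac{\omega(p+sq)}{1+s^2}\,ds .$$
This operator maps $e^{i\xi p}$ to $E_\xi$. Thus the functional $\omega\mapsto\int\mathcal P\omega\,d\mu$ is given by a finite measure on $\mathbb R^d$ with zero Fourier transform. Hence
$$\int\mathcal P\omega\,d\mu=0\quad\text{for every bounded Borel }\omega .\tag{14}$$

Let $\Sigma$ be a Borel subset of the unit sphere of $\mathbb R^d$ containing exactly one point of each antipodal pair. For $z\in\Gamma\setminus\mathbb R^d$ there are unique $\theta\in\Sigma$ and $\zeta$ with $\operatorname{Im}\zeta>0$ such that $\zeta\theta\in\{z,\bar z\}$. In these coordinates,
$$\mathcal P\omega(z)=\frac1\pi\int_{\mathbb R}\omega(s\theta)\operatorname{Im}\frac1{s-\zeta}\,ds .$$
In (14), take $\omega(s\theta)=c(\theta)\eta(s)$, where $c$ is a bounded Borel function on $\Sigma$ and $\eta\in C_c((2,\infty))$. Since $\eta$ is arbitrary, the integral of $c(\theta)\operatorname{Im}(s-\zeta)^{-1}$ over $\Gamma_1\setminus\mathbb R^d$ with respect to $\mu$ vanishes for all $s>2$. Expansion in powers of $1/s$ gives
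$$\int_{\Gamma_1\setminus\mathbb R^d}c(\theta)\operatorname{Im}(\zeta^n)\,d\mu=0,\qquad n\ge1 .\tag{15}$$

Now let $\omega=\beta$ for $|p|\le3$, and $\omega=0$ elsewhere. The function $\beta-\mathcal P\omega$ is invariant under conjugation and vanishes at the real points of $\mathcal B_3$. On each upper half-disc $|\zeta|<3$ it is harmonic, is bounded uniformly in $\theta$, and has zero boundary values on $(-3,3)$. By Schwarz reflection, it equals $\sum_{n\ge1}c_n(\theta)\operatorname{Im}(\zeta^n)$, with Borel coefficients satisfying $|c_n|\le C2^{-n}$. By (14) and (15), $\int\beta\,d\mu=0$. ∎

**Lemma 5**: *For every $\delta>0$ there are admissible functions $\gamma_0,\dots,\gamma_m$, with $\gamma_0+\gamma_j=0$ on $\mathbb R^d$ for $j\ge1$, that have the following property. For arbitrarily large $t$ there is a polynomial $\Pi=\Pi^\#$ such that*
$$v_j(z)\le\tau_j\operatorname{Re}\Pi(z)+H_j(z)+t\gamma_j(z/t)+\delta t,\qquad|z|\le t,\quad0\le j\le m .\tag{16}$$

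*Proof.* We first find real pluriharmonic polynomials $P_t$ such that $v_0^{(t)}+P_t$ is bounded in $L^1(\mathcal B_4)$ for $t\ge1$.

In $\mathcal B_5$, write $v_0^{(t)}=N+Z$, where $N$ is the Newtonian potential (logarithmic if $d=1$) of $\Delta v_0^{(t)}|_{\mathcal B_5}$, and $Z$ is harmonic. By the mass bound following (12), $N$ is bounded in $L^1(\mathcal B_5)$. The harmonic functions $\partial_k\bar\partial_lZ=\partial_k\bar\partial_lv_0^{(t)}-\partial_k\bar\partial_lN$ are then bounded as distributions. By the mean value property with a smooth radial kernel, they are bounded on $\mathcal B_4$. All these bounds are uniform in $t$.

Expand $Z=\sum Z_{ab}$ in harmonic polynomials of bidegree $(a,b)$ in $(z,\bar z)$. They are orthogonal in $L^2(\mathcal B_4)$, and
$$\sum_{k,l}z_k\bar z_l\,\partial_k\bar\partial_lZ=\sum_{a,b}ab\,Z_{ab}.$$
So $\sum_{ab\ne0}Z_{ab}$ is bounded in $L^2(\mathcal B_4)$. The remaining terms are pluriharmonic, and we take a sufficiently long partial sum of them as $-P_t$.

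By (12) and Lemma 2, $(v_0-\check v_0)^{(t)}$ is bounded in $L^1(\mathcal B_4)$. Hence so is $P_t-\check P_t$, and we may replace $P_t$ by $(P_t+\check P_t)/2$. Then $P_t=(\operatorname{Re}\Pi_t)^{(t)}$ for a polynomial $\Pi_t=\Pi_t^\#$.

By (12) again, all the functions $(v_j-\tau_j\operatorname{Re}\Pi_t)^{(t)}$, $0\le j\le m$, are bounded in $L^1(\mathcal B_4)$. Along a sequence $t\to\infty$ they converge to psh functions $V_j$ on $\mathcal B_4$. Lemma 2 and (11) give, on $\Gamma\cap\mathcal B_4$,
$$V_0+V_j=H_0+H_j,\qquad V_0+\check V_j=H_0+\check H_j,\qquad j\ge1 .$$
On this set, put
$$\beta=H_0-V_0=V_j-H_j=\check V_j-\check H_j .$$
The function $\beta$ is both lower and upper semicontinuous, and $\check\beta=\beta$. On each half-disc it is both superharmonic and subharmonic, since the $H_j$ are linear there. By Lemma 4, there is a finite sum $\gamma$ of functions $\operatorname{Re}(cE_\xi)$ with $|\beta-\gamma|<\delta/2$ on $\Gamma_1$.

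The points of $\overline{\mathcal B_1}$ at which $V_j-H_j-\tau_j\gamma\ge\delta/2$ for some $j$ form a compact set disjoint from $\Gamma$. So there is $\nu\in C_c^\infty(\mathbb C^d\setminus\Gamma)$, $\nu\ge0$, such that
$$V_j\le H_j+\tau_j\gamma+\nu+\delta/2\quad\text{on }\overline{\mathcal B_1},\qquad0\le j\le m .$$
Put $\gamma_j=\tau_j\gamma+\nu$. These functions are admissible by Lemma 3, and $\gamma_0+\gamma_j=2\nu=0$ on $\mathbb R^d$ for $j\ge1$. Hartogs' lemma gives (16), with $\Pi=\Pi_t$, for all large $t$ in the sequence. ∎

**Lemma 6**: *For all $\varepsilon,r>0$ there are psh functions $\varphi_0,\dots,\varphi_m$ on $\mathbb C^d$, a polynomial $\Pi=\Pi^\#$, and a constant $C$ such that*
$$\varphi_j\ge v_j-1\quad\text{on }\mathcal B_r,\qquad 0\le j\le m,\tag{17}$$
$$\varphi_j\le\tau_j\operatorname{Re}\Pi+H_j+\varepsilon|q|+C\quad\text{on }\mathbb C^d,\qquad 0\le j\le m,\tag{18}$$
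$$\varphi_0+\varphi_j\le0\quad\text{on }\mathbb R^d,\qquad1\le j\le m .\tag{19}$$

*Proof.* Apply Lemma 5 with $\delta=\varepsilon/20$. Choose $Q\in\mathcal Q$ such that every $\gamma_j+Q$ is psh. Then choose an integer $M\ge1$ with $Q\le M\varepsilon|q|/2$.

For $k=0,\dots,M$ we construct psh functions $\Phi_{j,k}$, polynomials $\Pi_k=\Pi_k^\#$, and constants $C_k$ such that
$$\Phi_{j,k}\ge Mv_j-k\quad\text{on }\mathcal B_r,\tag{20}$$
$$\Phi_{j,k}\le(M-k)v_j+\tau_j\operatorname{Re}\Pi_k+kH_j+Q+10k\delta|q|+C_k\quad\text{on }\mathbb C^d,\tag{21}$$
$$\Phi_{0,k}+\Phi_{j,k}\le0\quad\text{on }\mathbb R^d,\quad j\ge1 .\tag{22}$$
A term $0\cdot v_j$ is understood as $0$. For $k=0$, take $\Phi_{j,0}=Mv_j$, $\Pi_0=0$, $C_0=0$.

Suppose that step $k<M$ is done. Take $t$ and $\Pi$ from Lemma 5, with $t>r$, $t\ge5\delta r^2$ and $\delta t\ge C_k$. Put $\Pi_{k+1}=\Pi_k+\Pi$ and
$$X_j=\Phi_{j,k}-\frac{5\delta}t\operatorname{Re}(z\cdot z),$$
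$$Y_j=(M-k-1)v_j+\tau_j\operatorname{Re}\Pi_{k+1}+(k+1)H_j+t\gamma_j(z/t)+Q+10(k+1)\delta|q|-2\delta t .$$
Both functions are psh; for $Y_j$, note that $t\gamma_j(z/t)+Q(z)=t(\gamma_j+Q)(z/t)$.

Let $|z|\le t$. Applying (16) to one copy of $v_j$ in (21), we get
$$\Phi_{j,k}\le Y_j-10\delta|q|+4\delta t .$$
Also, $-\operatorname{Re}(z\cdot z)=2|q|^2-|z|^2\le2t|q|-|z|^2$. Therefore
$$X_j\le Y_j+\delta\Big(4t-\frac{5|z|^2}t\Big),\qquad|z|\le t .\tag{23}$$
In particular, $X_j\le Y_j$ for $0.9\,t\le|z|\le t$. Hence the function
$$\Phi_{j,k+1}=\begin{cases}\max(X_j,Y_j),&|z|<t,\\ Y_j,&|z|\ge t,\end{cases}$$
is psh on $\mathbb C^d$. We check the three properties for $k+1$.

- Property (20) follows from $X_j\ge\Phi_{j,k}-1$ on $\mathcal B_r$.
- Property (21) follows from $\Phi_{j,k+1}\le Y_j+4\delta t$. The bounded term $t\gamma_j(z/t)$ is absorbed in $C_{k+1}$, so no additional copy of $Q$ appears.
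- On $\mathbb R^d$ we have $X_0+X_j\le0$ and $Y_0+Y_j=(M-k-1)\log|F_j|-4\delta t\le-4\delta t$. By (23), the mixed sums $X_0+Y_j$ and $Y_0+X_j$ are also non-positive at real points of $\mathcal B_t$. This gives (22).

Finally, take $\varphi_j=\Phi_{j,M}/M$ and the polynomial $\Pi_M/M$. ∎

*End of the proof of Proposition 2.* Fix $\varepsilon>0$, and take $\varphi_j,\Pi$ from Lemma 6 for a large $r$. Below, $C$ and $\kappa$ do not depend on $r$.

Since $\Pi=\Pi^\#$, the terms $\operatorname{Re}\Pi$ cancel when (18) is used to bound $\varphi_0+\varphi_j$ or $\varphi_0+\check\varphi_j$. Both sums are non-positive on $\mathbb R^d$. Applying (c) on the lines $p+\zeta q$ removes the additive constant of (18) and gives
$$\varphi_0+\varphi_j\le\kappa|q|,\qquad\varphi_0+\check\varphi_j\le\kappa|q|\quad\text{on }\mathbb C^d,\quad j\ge1 .\tag{24}$$

Fix a radial $\chi\in C_c^\infty(\mathcal B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $\mathcal B_{1/2}$. Put $\chi_r(z)=\chi(z/r)$ and
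$$\|\sigma\|_j^2=\int_{\mathbb C^d}|\sigma|^2e^{-2\varphi_j}(1+|z|^2)^{-d-2}.$$
By (17), $\|\chi_rA_j\|_j\le C$ and
$$\int|A_j\bar\partial\chi_r|^2e^{-2\varphi_j}(1+|z|^2)^{-d}\le Cr^{-2}.$$
Apply (e) to $\alpha=A_j\bar\partial\chi_r$, with the weight $2\varphi_j+d\log(1+|z|^2)$. Subtracting the solution from $\chi_rA_j$, we obtain entire functions $A_{j,r}$ with
$$\|A_{j,r}-\chi_rA_j\|_j\le C/r,\qquad\|A_{j,r}\|_j\le C .$$

By (24) and the Cauchy–Schwarz inequality, for $j\ge1$,
$$\int_{\mathbb C^d}\Big(|A_{0,r}A_{j,r}|+r\,|A_{0,r}A_{j,r}-\chi_r^2F_j|\Big)e^{-\kappa|q|}(1+|z|^2)^{-d-2}\le C .$$
The same estimate holds with $A_{j,r}^\#$ and $G_j$ in place of $A_{j,r}$ and $F_j$. The mean value inequality on unit balls now shows that, pointwise on $\mathbb R^d$ as $r\to\infty$,
$$A_{0,r}A_{j,r}\to F_j,\qquad A_{0,r}A_{j,r}^\#\to G_j,\qquad|A_{0,r}A_{j,r}|=|A_{0,r}A^\#_{j,r}|\le C(1+|p|)^{2d+4}.\tag{25}$$

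By (18) and the same mean value inequality, for $0\le j\le m$,
$$|e^{-\tau_j\Pi}A_{j,r}|\le C_r(1+|z|)^{d+2}e^{H_j+\varepsilon|q|}.$$
So, by (f), $e^{-\tau_j\Pi}A_{j,r}$ is the transform of a distribution $a_{j,r}$ supported in $K_j^\varepsilon$. Since $\Pi=\Pi^\#$, the two products in (25) are the transforms of $a_{0,r}*a_{j,r}$ and $a_{0,r}*\tilde a_{j,r}$.

Choose a smooth mollifier $\rho$ supported in $\{|x|\le\varepsilon\}$, with $\|\rho*f_j-f_j\|+\|\rho*g_j-g_j\|<\varepsilon$ for all $j$. Put $\psi=\rho*a_{0,r}$. Then $\psi$ is smooth and supported in $K_0^{2\varepsilon}$. By (25), dominated convergence and Plancherel's theorem, we can fix $r$ so large that
$$\|a_{j,r}*\psi-f_j\|+\|\tilde a_{j,r}*\psi-g_j\|<\varepsilon,\qquad1\le j\le m .$$

Keep $\psi$ fixed. Mollify each $a_{j,r}$, $j\ge1$, and then replace it by a Riemann sum of point masses. If both operations are fine enough, the strict inequalities persist, and the resulting finitely supported measures $b_j$ lie in $K_j^{2\varepsilon}$. As $\varepsilon$ is arbitrary, this proves Proposition 2.

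### 4.3 Proof of Theorem 1

Every pair (3) has equal Fourier moduli, so (ii) implies (i) by Plancherel's theorem.

Assume (i). The case $f=g=0$ is trivial. Otherwise, choose $x_1\in D_1$, $x_2\in D_2$ and $s\in(0,1)$, and consider
$$f\big(x_1+(x-x_1)/s\big),\qquad g\big(x_2+(x-x_2)/s\big).\tag{26}$$
These functions have equal Fourier moduli, have compact supports in $D_1$ and $D_2$, and tend to $f$ and $g$ in $L^2$ as $s\to1$. We may therefore assume that $K(f)\subset D_1$ and $K(g)\subset D_2$.

Apply Lemma 1 and Propositions 1 and 2 with $m=1$. Write $b_1=\sum_{y\in T}a_y\delta_{-y}$. For the corresponding operator (2),
$$L\psi=b_1*\psi,\qquad L^*\psi=\tilde b_1*\psi .\tag{27}$$
Thus (7) holds. By (11), the two supports lie in $K(f)^{2\varepsilon}$ and $K(g)^{2\varepsilon}$, hence in $D_1$ and $D_2$ for small $\varepsilon$. This proves Theorem 1.

### 4.4 Proof of Theorem 2

The necessity of (8) follows from Lemma 1 and Proposition 1. The last assertion follows from Proposition 2 and (27).

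Conversely, assume (8). Let $\mu_j$ be Lebesgue measure on the affine hull of $K_j$, restricted to $K_j$; if $K_j$ is a point, let $\mu_j$ be the unit mass there. Put $f=\mu_0*\mu_1$ and $g=\mu_0*\tilde\mu_1$.

These measures are the images of Lebesgue measure on $K_0\times K_1$ under affine maps of rank $d$, because $K$ and $K'$ have interior points. So they have bounded densities. Their supports are $K$ and $K'$, and $|\hat f|=|\hat g|$. This proves Theorem 2.

### 4.5 Proof of Theorem 3

For non-zero $P$ and $\psi$, fact (f) gives $K(P\psi)=K(\psi)=K(P^*\psi)$. So both members of every pair under consideration are supported in $K(f)\cap K(g)$. If $(f,g)$ is a limit of such pairs, then $K(f)=K(g)$.

Conversely, let $K(f)=K(g)=K$. Using (26) with $x_1=x_2\in\operatorname{int}K$, we reduce to functions whose common hull $K_0$ lies in $\operatorname{int}K$. Apply Lemma 1 and Proposition 2 with this $K_0$ and with $K_1=\{0\}$. After a slight mollification, $b_1$ is an $L^2$ function supported in the cube $[-\eta,\eta]^d$, where $\eta=2\varepsilon$.

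Let $b$ be a partial sum of the Fourier series of $b_1$ on this cube, with frequencies $\pi k/\eta$, $\max_l|k_l|\le N$, extended by zero. As $N\to\infty$, the pair $(b*\psi,\tilde b*\psi)$ tends to $(b_1*\psi,\tilde b_1*\psi)$ in $L^2$. The transform of $b$ is $\Lambda\Xi$, where $\Lambda$ is a polynomial and
$$\Xi(z)=\prod_{l=1}^d\frac{\sin\eta z_l}{\prod_{|n|\le N}(z_l-\pi n/\eta)} .$$
The function $\Xi=\Xi^\#$ is the transform of a function $w$ supported in the cube. With $P=\Lambda(-i\nabla)$ we have
$$b*\psi=P(w*\psi),\qquad\tilde b*\psi=P^*(w*\psi).$$
For small $\varepsilon$, the smooth function $w*\psi$ is supported in $K$. This proves Theorem 3.

### 4.6 Proof of Theorem 4

Write $F=AB$ and $G=AB^\#$ as in Lemma 1. Then (10) holds with $m=2$ and
$$A_0=A,\quad A_1=B+B^\#,\quad A_2=i(B-B^\#),\quad f_1=g_1=f+g,\quad f_2=g_2=i(f-g).$$
Here $f_1\ne0$ because $f_1=2u_0$ on $D_0$, and $f_2\ne0$ because $u_1\ne u_2$.

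Apply Propositions 1 and 2. Since $K_0+K_j=K_0-K_j=K(f_j)$, both $b_j*\psi$ and $\tilde b_j*\psi$ are supported in $K(f_j)^{2\varepsilon}$. Let $L$ be convolution with
$$b=\tfrac14\big(b_1+\tilde b_1\big)-\tfrac i4\big(b_2+\tilde b_2\big).$$
As $f=(f_1-if_2)/2$ and $g=(f_1+if_2)/2$, inequality (7) holds. Moreover,
$$L\psi-L^*\psi=-\tfrac i2\big(b_2+\tilde b_2\big)*\psi .$$
The compact sets $K(f_1)$ and $K(f_2)$ lie in the open sets $\operatorname{ch}(D\cup D_0)$ and $D$, respectively. Hence (9) holds for small $\varepsilon$. This proves Theorem 4.

### 4.7 Verification of Example 1

Place the vertices of the Reuleaux triangle at $(\pm\frac12,0,0)$ and $(0,0,\frac{\sqrt3}2)$, and revolve it about the axis $e_3$. Let $K'$ be the rotation of $K$ about $e_1$ by a small angle $\alpha\neq0$, and let $e'$ be the image of $e_3$. Near $\theta_0=(1,0,-1)$, both support functions are attained on the circular edges, so
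$$h_K(\theta)=\tfrac12|\theta\times e_3|,\qquad h_{K'}(\theta)=\tfrac12|\theta\times e'| .$$

Suppose that (8) holds, and put $h=h_{K_0}$. The distributional Hessians satisfy $0\le\nabla^2h\le\nabla^2h_K$ and $\nabla^2h\le\nabla^2h_{K'}$. Near $\theta_0$, the matrix $\nabla^2h_K(\theta)$ annihilates $\theta$ and $e_3$, and $\nabla^2h_{K'}(\theta)$ annihilates $e'$. These three vectors are linearly independent, so $\nabla^2h=0$ near $\theta_0$.

From (8) and $h_K(\theta)+h_K(-\theta)=|\theta|$, we get
$$h(-\theta)-h(\theta)=|\theta|-h_K(\theta)-h_{K'}(\theta).$$
The left side is convex near $\theta_0$. But the second derivative of the right side at $\theta_0$ in the direction $e_2$ tends to $1/\sqrt2-1<0$ as $\alpha\to0$. This is a contradiction for small $\alpha$.

For $d>3$, a solution of (8) would project to a solution in $\mathbb R^3$. This verifies Example 1.
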